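# Identifying Invariant Subgraphs by Data Processing: A Refutation and a Short Repair of the CIGA Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

CIGA (Chen et al., 2022) extracts a predictive subgraph by maximizing mutual information between graphs of the same class. Its main theorem asserts that every solution of either of its two objectives has optimal worst-case risk, without using environment labels. We set out to simplify the proof, but **the theorem is false as stated, so no full-strength proof exists**. Examples on four nodes refute both parts, with and without noise. We then prove a corrected theorem for finite-valued data under explicit additional hypotheses. One chain of data processing inequalities replaces the original entropy case analysis. It shows that the first objective recovers the invariant subgraph, determines exactly when the second does, and yields a variant that needs no size budget.

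## 1 Introduction

A graph classifier can fail out of distribution (OOD) when it relies on a substructure whose relation to the label depends on the environment. Invariant graph learning therefore tries to isolate the subgraph that causes the label. Chen et al. [1] propose two objectives for this task, CIGAv1 and CIGAv2. Their Theorem 3.1 states that both always produce a min-max optimal predictor. Its proof follows entropy changes through several cases as pieces of the graph are exchanged, which prompts the question:

> *Is there a short argument for the CIGA guarantee, and under which hypotheses?*

Under the published hypotheses there is none. We construct pairs of admissible models that have the same training distribution and no common min-max optimal predictor (Sec. 2). We then prove a repair (Sec. 3), whose main new hypothesis is that paired graphs share some information about their causal factor beyond the label. The repair is a weaker statement than the original. Appendix B shows by example why its structural hypotheses cannot simply be removed.

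**Related Work.** Refuting identifiability with two indistinguishable models is a device we take from Lin et al. [2] and, on graphs, from Chen et al. [3]. Their examples interchange the invariant and spurious features. The tied example in [3] already lies on the boundary $H(C|Y)=H(S|Y)$ of CIGA's assumption for the pooled data, but [3] still lists CIGA as successful when the inequality is strict. Our two models share part of their invariant subgraph, so both can satisfy it strictly. Halder et al. [4] question the extra terms of CIGAv2 and note that spurious features can be more informative than invariant ones. The role of support overlap is studied by Ahuja et al. [5].

On the positive side, pairing inputs with the same causal content comes from Mahajan et al. [6] and von Kügelgen et al. [7], and it also motivates Eq. 2 of [1]. Bounding the information between two views by data processing is standard in multi-view learning [8]. Jethani et al. [9] observed that an input-dependent selector can encode information in its selection. We know of no earlier counterexample under the strict assumption, and no earlier corrected proof.

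## 2 The CIGA Guarantee through the Lens of Identifiability

### 2.1 Problem Setup

Each environment $e\in\mathcal E_{\rm all}$ gives a law $P^e$ of a graph $G$ and a label $Y$. Let $P$ be the equal mixture of the training environments. Information quantities are in bits and refer to $P$ unless stated otherwise. A *training graph* is a graph of positive $P$-probability. All variables take finitely many values, and $R^e$ is the population risk for either the 0–1 loss or the logarithmic loss.

A *featurizer* $g$ selects a subgraph $g(G)\subseteq G$, and an unrestricted classifier $f_c$ predicts from it. As in [1], a predictor is an *invariant GNN* if it minimizes $\max_{e\in\mathcal E_{\rm all}}R^e$.

We use the chain rule and the data processing inequality [10, Ch. 2]. The latter says that if $U\perp W\mid(Z,Y)$, then $I(U;W|Y)\le I(Z;W|Y)$. When $U$ is a function of $Z$, the gap is $I(Z;W|U,Y)$, so equality means that $P(W|Z,Y)=P(W|U,Y)$ almost surely. The same holds without conditioning on $Y$.

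### 2.2 Graph Generation and the Claimed Guarantee

In [1], a causal factor $C$ generates a subgraph $G_c$, a spurious factor $S$ generates $G_s$, and the two are assembled into $G$. The label is generated from $C$, and the law of $(C,Y)$ is the same in all environments. The factor $S$ is generated from $(C,E)$ in the FIIF model and from $(Y,E)$ in the PIIF model, where $E$ is the environment. The mechanisms for $Y$ and $S$ may have independent noise. It is also assumed that $H(C|Y)\le H(S|Y)$.

For a second graph $\widetilde G\sim P(G|Y)$, put
$$J(g)=I\big(g(G);g(\widetilde G)\mid Y\big).$$
The two objectives are
$$\max_g\ I(g(G);Y)\quad\text{s.t. } g\in\arg\max_{|g'(G)|\le s_c}J(g'),\tag{v1}$$
$$\max_g\ I(g(G);Y)+I(G-g(G);Y)\quad\text{s.t. } g\in\arg\max J,\quad I(G-g(G);Y)\le I(g(G);Y).\tag{v2}$$
A *solution* is a predictor $f_c\circ g$ in which $g$ is optimal and $f_c$ minimizes the training risk given $g$.

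**Claim 2.1** ([1, Theorem 3.1]). *Assume that (a) $G$ determines $(G_c,G_s)$ and the map $C\mapsto G_c$ is invertible, and (b) the training environments have equal weight. Then:*

1. *If $|G_c|=s_c$ always, every solution of (v1) is an invariant GNN.*
2. *Every solution of (v2) is an invariant GNN.*

We assume (a) throughout and write $g^*(G)=G_c$. Call an environment *neutral* if $Y\perp G\mid C$ in it. All environments are neutral under FIIF, and also under PIIF with noise-free labels. We say that *coverage* holds if every graph occurring in any environment is a training graph.

### 2.3 Failures of the Guarantee

**Does the constraint exclude anything?** If $\widetilde G$ is drawn independently from the class of $G$, then $G\perp\widetilde G\mid Y$, and so
$$J(g)=0\quad\text{for every } g.$$
The proof in [1, App. E.2] takes conditioning on the second graph to lower an entropy strictly. For independent pairs it does not lower it at all.

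**Can another reading of $J$ help?** It cannot. In both examples below, $G$ is the complete graph on $\{0,1,2,3\}$ and node $i$ has attribute $(i,X_i)$. Subgraphs are induced, and size counts nodes. In a model $M$ we take
$$C=(X_0,X_1),\qquad S=(X_2,X_3),$$
with $G_c$ induced on $\{0,1\}$ and $G_s$ on $\{2,3\}$. The *mirror* $M'$ exchanges the roles of nodes 1 and 2. There are three environments, of which $e=1,2$ are used for training with equal weight. Thus (a) and (b) hold, and $s_c=2$.

**Example A (FIIF, no noise).** Let $X_0,X_1$ be independent uniform signs, $Y=X_0X_1$ and $X_3=e$. Let $X_2=X_1$ for $e=1,2$, and $X_2=-X_1$ for $e=3$. Then $H(C|Y)=1$, while $H(S|Y)$ is $1$ in each environment and $2$ under $P$.

**Example B (PIIF, with coverage).** Let $Y$ be a uniform sign. Given $Y$, draw independently:

- $X_0=Y$ or $X_0=0$, each with probability $1/2$;
- $X_1=-Y$ with probability $1/4$, and otherwise $X_1=Y$;
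- $X_2=-Y$ with probability $\beta_e$, and otherwise $X_2=Y$, where $(\beta_1,\beta_2,\beta_3)=(\frac15,\frac3{10},\frac12)$;
- $X_3$ uniform on $\{1,2,3,4\}$.

The law of $(C,Y)$ does not depend on $e$. We may therefore draw $C$ first, then $Y$ from $C$, then $S$ from $(Y,e)$, as PIIF requires. Let $h$ be the binary entropy. In every environment, and under $P$,
$$H(C|Y)=1+h(\tfrac14)<2\le H(S|Y),\qquad I(C;Y)\ge\tfrac12>1-h(\tfrac15)\ge I(S;Y).$$
So the invariant factor is both strictly better clustered and strictly more informative.

**Theorem 2.2 (The Guarantee Fails).** *In each example, $M$ and $M'$ satisfy the hypotheses of Claim 2.1 and have the same training law of $(G,Y)$, but no predictor is an invariant GNN for both. Hence both parts of the claim are false. No other rule based on the training law and $s_c$ has the claimed guarantee either.*

The proof is in Appendix A.2. The last sentence includes the contrastive loss that [1] uses in practice.

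## 3 A Corrected Guarantee for Invariant Graph Learning

### 3.1 Informative Pairs

The constraint has content only if paired graphs are dependent within a class. We describe the pairing by a kernel $Q$. Given $(G,Y)$, draw $\widetilde C\sim Q(\cdot|C,Y)$ among the causal factors possible in class $Y$. Then draw a fresh graph $\widetilde G\sim P(G\mid C=\widetilde C,Y)$.

**Assumption 3.1 (Informative Pairs).** For each $y$, distinct causal factors $c$ possible in class $y$ have distinct laws $Q(\cdot|c,y)$.

For example, keep $\widetilde C=C$ with probability $p$, and otherwise redraw it from $P(C|Y)$. Then $\widetilde G\sim P(G|Y)$ for every $p$, as [1] requires. The assumption holds for every $p>0$, while $p=0$ gives independent pairs.

**Lemma 3.2.** *For any $Q$, the featurizer $g^*$ maximizes $J$ among all featurizers. Under Assumption 3.1, if $g$ is any maximizer, then $C$ is almost surely a function of $(g(G),Y)$.*

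### 3.2 Featurizers

The proof in [1] applies the chain rule to subgraphs as though they were fixed collections of random variables. We make this a hypothesis. Write $G=(X_i)_{i\in V}$, where a position $i$ holds a node, an edge or an attribute, and may be empty. A *mask* $A\subseteq V$ is the featurizer $G\mapsto X_A=(X_i)_{i\in A}$, of size $|A|$.

**Assumption 3.3 (Masks and Non-redundancy).** The featurizers are the masks. There is a partition $V=K\sqcup L$, unknown to the learner, with $G_c=X_K$ and $G_s=X_L$, such that
$$H(X_i\mid X_{V\setminus\{i\}},Y)>0\qquad\text{for all } i\in K.$$

That is, each causal position has some within-class variation of its own.

### 3.3 Theoretical Analysis and Discussions

**Theorem 3.4 (Corrected Guarantee).** *Suppose that Assumptions 3.1 and 3.3 hold and that some environment in $\mathcal E_{\rm all}$ is neutral. Then the mask $K$, with any classifier minimizing its training risk, is an invariant GNN. Moreover:*

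*(i) If $s_c=|K|$, then $K$ is the only optimal mask for (v1).*

*(ii) $K$ is the only optimal mask for (v2) if and only if $I(X_L;Y)\le I(X_K;Y)$ and*
$$I(X_B;Y\mid X_K)<I(X_B;Y\mid X_{L\setminus B})\qquad\text{for all }\emptyset\ne B\subseteq L.\tag{$\star$}$$
*If all environments are neutral and coverage holds, every solution of (v2) is an invariant GNN even without $(\star)$.*

*(iii) $K$ is the unique smallest maximizer of $J$.*

The proof is in Appendix A.3. It covers FIIF and PIIF together, allows noise, and uses neither (b) nor $H(C|Y)\le H(S|Y)$. Part (iii) removes the size budget, which was the purpose of CIGAv2, without needing $(\star)$.

**Input-dependent featurizers.** Under coverage, the invariant subgraph may change its position and size from graph to graph. View a graph as a set of attributed elements. A *$u$-variant* of $G$ is a graph that differs from $G$ only in the attribute of the element $u$.

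**Proposition 3.5.** *Suppose that coverage holds, some environment is neutral, and the featurizer class contains $g^*$.*

*(i) If all environments are neutral, the first part of Claim 2.1 holds for every $Q$, including independent pairs.*

*(ii) Alternatively, suppose that Assumption 3.1 and the following two conditions hold.*

- *Whenever $P(G,y)>0$ and $u\in G_c$, some $u$-variant $G'$ has $P(G',y)>0$ and a different causal factor.*
- *Whenever a featurizer $g$ in the class discards $u$ from a training graph $G$, we have $g(G')=g(G)$ for every training graph $G'$ that is a $u$-variant of $G$.*

*Then the first part of Claim 2.1 holds. Also, with no assumption on $|G_c|$, every maximizer of $J$ of least expected size selects exactly $G_c$ and yields an invariant GNN.*

**Implications.** Proposition 3.5(i) is the part of the original claim that we recover with label-only sampling. It comes from ordinary sufficiency, with no help from the constraint on $J$. Informative pairs require extra information, such as augmentations that preserve $C$. Example B shows that some further information or assumption is unavoidable under noisy PIIF.

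## 4 Conclusions

The CIGA guarantee does not follow from its stated hypotheses. With informative pairs and non-redundant causal positions, data processing shows that the masks maximizing intra-class information are exactly those containing the invariant subgraph. The corrected guarantees follow from this fact. These results concern the population theory and do not dispute the experiments in [1].

## Appendix A: Theory and Proofs

### A.1 From subgraphs to invariant GNNs

Let $r^*$ be the Bayes risk of predicting $Y$ from $C$. Below, $f_c$ minimizes the training risk given $g$.

**Lemma A.1.** *Suppose that some environment $e_0$ is neutral. Then the min-max risk is $r^*$, and every invariant GNN is Bayes optimal in $e_0$. The predictor $f_c\circ g$ is an invariant GNN in either of these cases:*

1. *$g(G)=G_c$ in all environments;*
2. *all environments are neutral, coverage holds, and $I(g(G);Y)\ge I(G_c;Y)$.*

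*Proof.* The law of $(G_c,Y)$ is the same under $P$ and in every environment. So in case 1 the predictor has risk $r^*$ everywhere. In $e_0$ we have $P^{e_0}(Y|G)=P(Y|C)$, so the Bayes risk there is $r^*$. This proves the first two assertions and case 1.

In case 2, $P^e(Y|G)=P(Y|C)$ for every $e$, and hence also for the mixture $P$. Thus
$$I(g(G);Y)\le I(G;Y)=I(G_c;Y),$$
and equality holds by hypothesis. So $P(Y|g(G))=P(Y|C)$ at every training graph, and $f_c\circ g$ makes a Bayes prediction for $P(Y|C)$ there. By coverage and neutrality, its risk is $r^*$ in every environment. ∎

### A.2 Proof for Theorem 2.2

*Example A.* In training $X_1=X_2$, so $M$ and $M'$ have the same training law, even jointly with $C$ and $E$. Both have min-max risk $0$. In environment 3 they generate the same four graphs. These are labelled $X_0X_1$ by $M$ and $X_0X_2=-X_0X_1$ by $M'$. No predictor has risk $0$ in both.

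*Example B.* Under $P$, the four attributes are independent given $Y$, and $X_2$ is flipped with probability $(\beta_1+\beta_2)/2=1/4$. So $P$ is symmetric in $X_1$ and $X_2$, and the two training laws agree.

Environment 3 is neutral in both models, because there $S$ is independent of $(C,Y)$. By Lemma A.1, an invariant GNN must be Bayes optimal in it. The graph
$$G_0:\quad (X_0,X_1,X_2,X_3)=(0,1,-1,1)$$
has positive probability in environment 3 of both models. There, the probability of $Y=1$ given $G_0$ is $3/4$ in $M$ and $1/4$ in $M'$. For either loss, no prediction is Bayes optimal for both.

*Consequence.* Optimize over all featurizers, or over all masks. Both classes are finite on the graphs that occur. So (v1) has a solution. So does (v2), since $g(G)=G$ is feasible by data processing. The solutions are the same for $M$ and $M'$, and each fails in at least one of them. This applies to any rule based on the training law and $s_c$. In Example A it applies even when pairs are formed using the training values of $C$ and $E$. ∎

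### A.3 Proofs for Lemma 3.2 and Theorem 3.4

*Proof of Lemma 3.2.* For every featurizer $g$,
$$J(g)\ \le\ I(g(G);\widetilde C\mid Y)\ \le\ I(G;\widetilde C\mid Y)\ =\ I(C;\widetilde C\mid Y)\ =\ J(g^*).$$
The first step uses $\widetilde G\perp G\mid(\widetilde C,Y)$. The second uses that $g(G)$ is a function of $G$. The third uses that $G$ determines $C$ and that $\widetilde C\perp G\mid(C,Y)$. The last is invertibility of $C\mapsto G_c$.

If $g$ is a maximizer, the second step is an equality. Hence, almost surely,
$$Q(\cdot|C,Y)=P(\widetilde C=\cdot\mid G,Y)=P(\widetilde C=\cdot\mid g(G),Y).$$
So $(g(G),Y)$ determines $Q(\cdot|C,Y)$, and by Assumption 3.1 it determines $C$. ∎

*Proof of Theorem 3.4.* The assertion about $K$ is case 1 of Lemma A.1. We claim that
$$A\text{ maximizes }J\iff A\supseteq K.$$
If $A\supseteq K$, then $J(A)\ge J(K)$, which is the maximum by Lemma 3.2. Conversely, suppose that a maximizer $A$ omits some $i\in K$. By Lemma 3.2, $(X_A,Y)$ determines $C$ and hence $X_i$. This contradicts non-redundancy.

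Parts (i) and (iii) follow, since $K$ is the only superset of $K$ of size at most $|K|$.

For (ii), every feasible mask is $K\cup B$ with $B\subseteq L$. The mask $K$ is feasible exactly when $I(X_L;Y)\le I(X_K;Y)$. In that case every $K\cup B$ is feasible, because
$$I(X_{L\setminus B};Y)\le I(X_L;Y)\le I(X_K;Y)\le I(X_{K\cup B};Y).$$
By the chain rule, the objective at $K\cup B$ minus the objective at $K$ equals
$$I(X_B;Y\mid X_K)-I(X_B;Y\mid X_{L\setminus B}).$$
This gives the stated equivalence. Finally, every feasible $A$ has $I(X_A;Y)\ge I(X_K;Y)$, so case 2 of Lemma A.1 gives the last sentence of (ii). ∎

### A.4 Proof for Proposition 3.5

When $|G_c|=s_c$ always, Lemma 3.2 shows that $g^*$ is feasible for (v1). Every optimal $g$ then has $J(g)=J(g^*)$ and $I(g(G);Y)\ge I(G_c;Y)$. Part (i) follows from case 2 of Lemma A.1.

For (ii), suppose that a maximizer $g$ of $J$ discards some $u\in G_c$ from a training graph. The two conditions give two training examples with the same label and the same output of $g$, but different causal factors. This contradicts Lemma 3.2. Hence $g(G)\supseteq G_c$ on all training graphs. Either the size budget or minimality of the expected size forces $g(G)=G_c$ on them. Coverage extends this to all environments, and case 1 of Lemma A.1 applies. ∎

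## Appendix B: Discussions on the Added Hypotheses

**Informative pairs and non-redundancy.** With masks and independent pairs, Example B meets every hypothesis of Theorem 3.4 except Assumption 3.1. With masks and $\widetilde C=C$, Example A meets every hypothesis except non-redundancy. Appendix A.2 shows failure in both cases.

**A neutral environment.** In Example B, set $\beta_e=1/4$ for all $e$. The min-max logarithmic risk is then $H(Y|G)<H(Y|C)$, so no classifier on $G_c$ attains it.

**A restriction on featurizers.** In Example B, take $\widetilde C=C$ and allow all featurizers. Let $g$ keep $\{0,1\}$ when $X_0\ne0$ and $\{1,2\}$ otherwise. Its output determines $C$, so it maximizes $J$. It also has $I(g(G);Y)=I(G;Y)$, so it is optimal for (v1). Under logarithmic loss its classifier outputs $1/2$ at $G_0$, where invariance requires $3/4$.

**An extra condition for (v2).** In Example B, use masks and $\widetilde C=C$, and add a spurious node with $X_4=X_2$. The mask $\{0,1,2\}$ is feasible and has objective value $I(G;Y)+I(X_L;Y)$, the largest possible for a superset of $K$. Under logarithmic loss its classifier again outputs $1/2$ where $3/4$ is required. So (v2) can fail under all the standing hypotheses of Theorem 3.4.

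**No analogue of Proposition 3.5(i) for (v2).** Let $Y$ be a uniform sign, and let $C=(X_0,X_1)$ be $(Y,Y)$, $(Y,0)$ or $(0,Y)$ with equal probability. Let $S=X_2$ be independent and uniform on four values in every environment. Then $C$ determines $Y$, and there is no distribution shift. Use masks and independent pairs. Masks that separate $X_0$ from $X_1$ are feasible with value $2/3+2/3$, and all other masks have value $1$. Every solution therefore has 0–1 risk $1/6$, whereas $r^*=0$.
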